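# An Open-Ended Loop Is Barely Learnable: Exact Anytime Regret under the Switching Tax

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that changes model inside an agent loop pays for the context the new model has not cached, so a switch gets dearer as the session ages. Existing regret guarantees under this tax assume that the router knows the number of steps $T$. We ask what happens when it does not, and answer exactly for i.i.d. rewards. With $T$ known, regret is $O(\ln T)$ on a fixed instance with one best model and $\Theta(T^{2/3})$ in the worst case. With $T$ unknown, the best guarantee in both senses has order

$$\frac{T}{\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots},$$

where the product contains every iterated logarithm above 1. For $K$ models, tax slope $\lambda$ and cache retention $q\in[0,1]$, the optimal worst-case constant is $\lambda(K-1)(K+1-q)/K$. On a fixed instance it is $\lambda(K-q)/2$, whatever the quality gaps. One randomised policy attains both. If $T$ is only known to lie in $[T_0,T_1]$, worst-case regret rises by a factor of order $\min\{(T_1/T_0)^{2/9},\,T_1^{2/15}\}$, and this is tight.

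## 1 Introduction

A harness may cap the length of an agent loop, but the loop stops when its task is done. A router that learns which model suits the task must therefore explore without knowing how long it will have to use what it learns.

**The switching tax.** Anonymous (2026) measure how providers bill a change of model and distil the result into a bandit problem. Switching at round $t$ to an arm last played at round $t_{\mathrm{seen}}$ costs

$$\lambda\,(t-q\,t_{\mathrm{seen}}). \tag{1}$$

They prove that adversarial regret is linear when $q<1$. For i.i.d. losses they obtain $\tilde O(\lambda^{1/5}K^{2/5}T^{4/5})$ by exploring for a period computed from $T$ and then committing.

**The question.** How much of the stochastic guarantee survives without $T$? The usual remedy is to restart with longer and longer guesses. Under Eq. 1 this fails, because one round of fresh exploration at time $t$ already costs order $\lambda t$. Yet a router that stops exploring may hold the wrong model forever.

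**The answer.** Sublinear regret remains possible, by a narrow margin. Put

$$\Lambda(x)=1\quad(1\le x\le e),\qquad \Lambda(x)=\ln x\cdot\Lambda(\ln x)\quad(x>e). \tag{2}$$

The optimal rate is $T/\Lambda(T)$. Its worst-case and per-instance constants are

$$C_{\mathrm{wc}}=\lambda\Big(K-q-\frac{1-q}{K}\Big),\qquad C_{\mathrm{inst}}=\frac{\lambda(K-q)}{2}. \tag{3}$$

Informally, a gap that is invisible after $n$ rounds becomes too costly to ignore by round $e^{\mathrm{poly}(n)}$. The router must revisit every model in between. It cannot make that tour cheap, but it can randomise its date so that the tour is unlikely to fall near any given horizon. The density $1/(t\Lambda(t))$ has mass exactly one on every interval $[x,e^x]$, and this produces the rate.

**Contributions.** Table 1 collects the results. Each holds for every $q\in[0,1]$.

Table 1: Settings and optimal regret, for fixed $K$ and $\lambda$.

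| setting | regret | basis |
|---|---|---|
| $T$ unknown, worst case | $C_{\mathrm{wc}}\,T/\Lambda(T)$ | Thms. 1, 3 |
| $T$ unknown, fixed instance | $C_{\mathrm{inst}}\,T/\Lambda(T)$ | Thms. 2, 3 |
| $T$ known | $\Theta(T^{2/3})$; $O(\ln T)$ on a fixed instance | Prop. 1, Thm. 4 |
| $T\in[T_0,T_1]$ | $T^{2/3}\cdot\Theta(\min\{(T_1/T_0)^{2/9},T_1^{2/15}\})$ | Thm. 4 |
| $T$ unknown, full feedback, worst case | $\lambda(1-1/K)\,T/\Lambda(T)$ | Prop. 2 |
| $T$ unknown, context $t^\alpha$, fixed instance | $\frac{\lambda(K-q)}{\alpha}T^\alpha/\Lambda(T)$ if $\alpha<1$; no consistent policy if $\alpha>1$ | Prop. 3 |

## 2 Related Work

**Cache-aware routing.** The model is that of Anonymous (2026, §6), whose Proposition 3 is the only earlier stochastic bound for it that we know. Agarwal et al. (2026) and Xue et al. (2026) account for per-model caches when evaluating routers.

**Bandits with switching costs.** A constant cost leaves the logarithmic regret of Lai & Robbins (1985) unchanged to first order (Agrawal et al., 1988). With a known horizon, $O(\ln\ln T)$ rounds of switching suffice for near-minimax stochastic regret (Cesa-Bianchi et al., 2013). Dekel et al. (2014) and Gan (2026) determine the adversarial rate. Rouyer et al. (2021) allow growing costs without a known horizon, but index them by the learner's block number. Longer blocks then slow the growth, which is not possible under Eq. 1.

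**Unknown horizons.** Without a tax, anytime policies match the minimax rate (Degenne & Perchet, 2016), and suitable doubling tricks lose only constant factors (Besson & Kaufmann, 2018). Two impossibility results are closest to ours. Simchi-Levi & Xu (2019) show that an anytime policy with a bounded expected number of switches cannot attain a sublinear regret rate. Salomon & Audibert (2011) show that anytime policies have heavier regret tails. Here the separation is in expected regret, runs from $\ln T$ to $T^{1-o(1)}$, and has exact constants.

**Borrowed tools.** Our change of measure follows Lai & Robbins (1985) and Salomon & Audibert (2011). Sparse forced exploration goes back to Robbins (1952). A uniform random shift of a schedule is standard in online search (Kao et al., 1996), and products of iterated logarithms underlie universal codes and unbounded search (Elias, 1975; Bentley & Yao, 1976). Prop. 1 uses phased elimination (Auer & Ortner, 2010).

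## 3 The Taxed Bandit and Its Clock

**Setting.** Fix $K\ge2$, $\lambda>0$ and $q\in[0,1]$. An instance $\nu$ gives arm $i$ a reward law $\nu_i$ on $[0,1]$ with mean $\mu_i$. Let $i^*$ be a best arm, $\mu^*$ its mean, and $\Delta_i=\mu^*-\mu_i$. When $i^*$ is unique, $\Delta$ denotes the smallest gap of another arm.

At round $t$ the policy plays $I_t$ and sees an independent reward from that arm. Let $L_t(i)$ be the last round up to $t$ at which $i$ was played, or 0 if there is none. The context length is $c_t=t$, except in Prop. 3. The tax is $d_1=0$ and

$$d_t=\lambda\big(c_t-q\,c_{L_{t-1}(I_t)}\big)\,\mathbf 1\{I_t\ne I_{t-1}\}\qquad(t\ge2).$$

With $D_T=\sum_{t\le T}d_t$, the regret against holding $i^*$ is

$$R_T(\nu)=\mathbb E\Big[\sum_{t\le T}\Delta_{I_t}+D_T\Big],\qquad \bar R_T=\sup_\nu R_T(\nu).$$

**Policies.** Policies may randomise. An *anytime* policy does not depend on $T$. It is *consistent* if $R_T(\nu)=o(T)$ on every instance. It is *log-consistent* if for every instance there is an $a>0$ with $R_T(\nu)=O(T/\ln^aT)$. This plays the role of Lai and Robbins's uniform goodness, and excludes policies tailored to one instance. An instance is *regular* if its best arm is unique and $\mu^*<1$.

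**The clock.** Define $A(x)=\int_1^x\frac{dt}{t\Lambda(t)}$ and $B=A+\ln(1+A)$. Both are increasing bijections from $[1,\infty)$ to $[0,\infty)$. The function $A$ is a continuous version of $\log^*$, and $B$ runs slightly faster.

**Lemma 1 (Clock).**

(a) $A(e^x)=A(x)+1$ for $x\ge1$.

(b) $\ln x\le\Lambda(x)\le\ln^2x$ for $x\ge e$. For $\alpha>0$, $\int_1^Tx^{\alpha-1}\Lambda(x)^{-1}dx\sim T^\alpha/(\alpha\Lambda(T))$.

(c) For fixed $p>0$, $A(x^p)-A(x)=O(1/\ln\ln x)$.

(d) $B'(x)\sim1/(x\Lambda(x))$. For fixed $p\ge1$ and large $x$, the point $y$ with $B(y)=B(x)-1$ satisfies $\ln^px\le y\le x^{1/p}$.

All proofs are in App. A.

## 4 An Unknown Horizon Makes Regret Almost Linear

**Theorem 1 (Worst case).** Every anytime policy satisfies

$$\limsup_{T\to\infty}\frac{\bar R_T}{T/\Lambda(T)}\ \ge\ C_{\mathrm{wc}}.$$

More precisely, if $\bar R_T=O(T/\ln T)$ and $N=\lceil e^{n^3}\rceil$, then

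$$\sum_{T=n+1}^{2N}\frac{\bar R_T}{T^2}\ \ge\ C_{\mathrm{wc}}-o(1)\qquad(n\to\infty). \tag{4}$$

Eq. 4 does not mention $\Lambda$. It fixes the weighted regret that each window must carry. A policy can favour some horizons in a window, but only at the expense of others.

**Theorem 2 (No easy instances).**

(a) Under a consistent policy, every instance with $\mu^*<1$ has $\limsup_T D_T/T\ge\lambda$ almost surely, and $\sum_TR_T(\nu)/T^2=\infty$.

(b) Under a log-consistent policy, every regular instance has

$$\limsup_{T\to\infty}\frac{R_T(\nu)}{T/\Lambda(T)}\ \ge\ C_{\mathrm{inst}}.$$

Consider two models that succeed with probabilities 0.99 and 0.01. By part (a), no consistent policy achieves even $O(T/\ln^{1.01}T)$ on them. Part (a) also shows that no deterministic policy is consistent: when all rewards are zero, its regret equals $D_T$.

## 5 One Policy Attains Both Constants

**Schedule.** The *review policy* draws $U$ uniformly from $[0,1)$ and an independent fair bit $b$. For integers $r\ge r_0$ it sets

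$$x_r=B^{-1}(r+U),\qquad m_r=\lceil\sqrt{x_r}\,\rceil,\qquad \varepsilon_r=x_r^{-1/8}.$$

By Lemma 1(d) we can choose $r_0=r_0(K)$ so that $x_{r+1}\ge x_r^2$ and $x_r\ge\max\{5^8,16K^2\}$ for all $r\ge r_0$ and all $U$.

**Reviews.** The policy keeps a shortlist $S$, initially all arms, and an incumbent, initially uniform. It plays the incumbent between reviews. Review $r$ is due at round $\lceil x_r\rceil$. It is *skipped* if $|S|=1$ and $r\equiv b\pmod 2$. Otherwise it runs as follows.

1. Choose a final arm $f$ different from the incumbent. If $|S|\ge2$, choose it uniformly among the other members of $S$.
2. Play every arm for $m_r$ consecutive rounds, the incumbent first and $f$ last.
3. Let $\hat S_r$ be the arms whose average in this review is within $3\varepsilon_r$ of the highest.
4. If $f\in\hat S_r\subseteq S$, make $f$ the incumbent. Otherwise draw the incumbent uniformly from $\hat S_r$. Set $S=\hat S_r$.

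The choice of $r_0$ ensures that reviews do not overlap. The policy uses neither $\lambda$ nor $q$.

**Theorem 3 (Simultaneous optimality).** The review policy has $\bar R_T\le(C_{\mathrm{wc}}+o(1))\,T/\Lambda(T)$. On every instance with a unique best arm it has $R_T(\nu)\le(C_{\mathrm{inst}}+o(1))\,T/\Lambda(T)$.

**Reading the constants.** In units of $\lambda t$, a tour pays 1 for each of $K-1$ cold arms and $1-q$ to go back to the winner. In the worst case a tour is needed once per exponentiation of time, and it ends on the winner with probability $1/K$. On a fixed instance the tour starts on the winner and so must go back, but it is needed only once per two exponentiations.

Retention therefore helps little. Going from $q=0$ to $q=1$ divides $C_{\mathrm{wc}}$ by $1+1/K$.

## 6 What Knowledge of the Horizon Buys

**Proposition 1 (Known horizon).** Let $T\ge\max\{K,\lambda K^2\}$ be known and put $\ell=\ln(KT^2)$. One policy achieves

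$$\bar R_T=O\big(\sqrt{K\ell T}+(\lambda K^2\ell)^{1/3}T^{2/3}\big),$$

and also $R_T(\nu)=O(\ell K/\Delta+\ell\lambda K^2/\Delta^2)$ when the best arm is unique. Every policy has $\bar R_T=\Omega(\sqrt{KT}+(\lambda K^2)^{1/3}T^{2/3})$. All constants are absolute.

This lowers the exponent $4/5$ of Anonymous (2026) to the optimal $2/3$. The gain comes from exploring in blocks, where their policy switches at every exploration round. The next result prices partial knowledge against this benchmark.

**Theorem 4 (Horizon known to a range).** For integers $1\le T_0\le T_1$ with $T_1\ge27$,

$$\inf_{\text{policies}}\ \max_{T_0\le T\le T_1}\frac{\bar R_T}{T^{2/3}}\ =\ \Theta\Big(\min\big\{(T_1/T_0)^{2/9},\ T_1^{2/15}\big\}\Big).$$

The constants depend only on $K$ and $\lambda$. The bound is attained by playing each arm for $\lceil\max\{T_0^{4/9}T_1^{2/9},\,T_1^{2/5}\}\rceil$ consecutive rounds and then holding the empirical best.

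Under this criterion, a router that knows only a cap $T_1$ should explore for about $T_1^{2/5}$ rounds per model. Treating the cap as the horizon would prescribe $T_1^{2/3}$.

## 7 Richer Feedback and Other Growth Rates

**Proposition 2 (Full feedback).** Suppose each round reveals a reward from every arm. The least value of $\limsup_T\bar R_T\Lambda(T)/T$ over anytime policies is $\lambda(1-1/K)$.

Free evaluation of all models thus divides the worst-case constant by $K+1-q$ and leaves the rate unchanged.

**Proposition 3 (Linear growth is critical).** Return to bandit feedback and let $c_t=t^\alpha$.

(a) If $\alpha>1$, no anytime policy is consistent.

(b) Let $0<\alpha<1$, and consider anytime policies that on every instance have $R_T=O(T^{1-a})$ for some $a>0$. On every regular instance they satisfy $\limsup_TR_T(\nu)\Lambda(T)/T^\alpha\ge\lambda(K-q)/\alpha$. One such policy attains equality on all regular instances.

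## 8 Conclusion

Under the switching tax, knowing when the session ends is the difference between logarithmic and almost linear regret. Large quality gaps and perfect retention do not remove this difference. Full feedback does not improve the worst-case rate.

The exact constants are asymptotic, and our error terms decay very slowly. The review policy shows what is attainable in the limit, while Theorem 4 is the statement for bounded sessions. We have not determined the per-instance constant when several arms tie for best, or the worst-case rate when $\alpha<1$.

## Reproducibility statement

There are no experiments. The proofs use the inequalities of Hoeffding and Pinsker and one published bandit result: for $T\ge K$, every policy has untaxed regret $\Omega(\sqrt{KT})$ on some Bernoulli instance (Auer et al., 2002).

## A Proofs

**Conventions.** Lemmas 2 and 3 are stated for $c_t=t^\alpha$ with any $\alpha>0$. They are applied with $\alpha=1$ except in A.9. The instance $\nu^0$ has all arms Bernoulli$(1/2)$, and $P_0$ is the law of the play under it.

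### A.1 Lemma 1: the clock

(a) We have $A(e)=1$, and the substitution $u=\ln t$ turns $\int_e^{e^x}dt/(t\ln t\,\Lambda(\ln t))$ into $A(x)$.

(b) The function $\Lambda$ is continuous, and smooth away from $e,e^e,\dots$. Put $g(x)=x\Lambda'(x)/\Lambda(x)$. Then $g=0$ on $(1,e)$ and $g(x)=(1+g(\ln x))/\ln x$ for $x>e$. By induction over the smooth pieces, $0\le g\le1$, and so $g(x)\le2/\ln x\to0$.

Hence $\Lambda$ is non-decreasing and $1\le\Lambda(y)\le y$. With Eq. 2 this gives the two inequalities. The integral follows from $(x^\alpha/\Lambda)'=(\alpha-g)x^{\alpha-1}/\Lambda$.

(c) Use $\Lambda(t)\ge\ln t\,\ln\ln t$ for $t\ge e^e$, together with $\int_x^{x^p}dt/(t\ln t)=\ln p$.

(d) The first claim follows from $B'=A'\,(1+1/(1+A))$. By (c), $B(x)-B(x^{1/p})\le2(A(x)-A(x^{1/p}))\to0$, so $y\le x^{1/p}$ for large $x$.

Now let $z=\ln^px$. By (a) and (c), $A(x)-A(z)=1-\eta$, where $\eta=A(z)-A(\ln x)=O(1/\ln\ln\ln x)$. Therefore

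$$B(x)-B(z)\ge(1-\eta)\Big(1+\frac1{1+A(x)}\Big).$$

The right side is at least 1 once $\eta\,(2+A(x))\le1$. This holds for large $x$, because $A(x)=3+A(\ln\ln\ln x)\le3+\ln\ln\ln\ln x$. Thus $z\le y$. □

### A.2 Tools for the lower bounds

**Lemma 2 (Cached prefixes have been paid for).** On every path, $D_t\ge\lambda\sum_{i\ne I_t}c_{L_t(i)}$. In particular, a switch at round $t$ implies $D_t\ge\lambda c_{t-1}$.

*Proof.* The sum is 0 at $t=1$ and changes only at switches. At a switch into $i$ at round $t$ it changes by $c_{t-1}-c_{L_{t-1}(i)}\le d_t/\lambda$. □

For integers $1\le n<N$ we use two families of events.

- $E_i$: arm $i$ is not played in $(n,N]$.
- $H_i$: $i\ne I_n$, arm $i$ is played after round $n$, and every arm outside $\{i,I_n\}$ is played between round $n$ and the first such play.

The events $H_1,\dots,H_K$ are disjoint. If $i$ is the unique best arm, then

$$P(E_i)\le\frac{R_N}{\Delta\,(N-n)}. \tag{5}$$

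**Lemma 3 (Price of a tour).** On an instance with a unique best arm,

$$\sum_{t=n+1}^{2N}\frac{\alpha R_t}{t\,c_t}+\frac{R_{2N}}{c_{2N}}\ \ge\ \lambda\Big(K-q-(1-q)P(H_{i^*})-K\sum_iP(E_i)-\frac{R_{2N}}{\Delta N}\Big). \tag{6}$$

If $R_t\le Cc_t/\Lambda(t)$ on $(n,2N]$, the left side is at most $\alpha C\,(A(2N)-A(n))+C/\Lambda(2N)$.

*Proof.* Summation by parts gives

$$W:=\frac{D_n}{c_{n+1}}+\sum_{t=n+1}^{2N}\frac{d_t}{c_t}=\sum_{t=n+1}^{2N}D_t\Big(\frac1{c_t}-\frac1{c_{t+1}}\Big)+\frac{D_{2N}}{c_{2N+1}}.$$

Since $1/c_t-1/c_{t+1}\le\alpha/(tc_t)$ and $\mathbb ED_t\le R_t$, the left side of Eq. 6 is at least $\mathbb EW$.

Suppose no $E_i$ occurs. For each $i\ne I_n$, the first switch into $i$ after round $n$ has

$$d_t/c_t\ge\lambda\big(1-c_{L_n(i)}/c_{n+1}\big).$$

Adding these $K-1$ terms and applying Lemma 2 to $D_n$ gives $W\ge\lambda(K-1)$.

Let $E'$ be the event that $i^*$ is not played in $(N,2N]$, so that $P(E')\le R_{2N}/(\Delta N)$. Suppose that $H_{i^*}$ and $E'$ also fail. The last of the $K-1$ switches then enters an arm other than $i^*$, and $i^*$ is played later. So there is a further switch by round $2N$, and it has $d_t/c_t\ge\lambda(1-q)$.

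Since $W\ge0$, on every path

$$W/\lambda\ge K-q-(1-q)\mathbf 1_{H_{i^*}}-K\sum_i\mathbf 1_{E_i}-\mathbf 1_{E'}.$$

Taking expectations proves Eq. 6. The last claim holds because $1/(t\Lambda(t))$ is decreasing. □

**Lemma 4 (Change of measure).** Let $\nu$ and $\nu'$ differ only in arm $i$, and let $E$ be $E_i$ or $H_i$. Then $|P_\nu(E)-P_{\nu'}(E)|\le n\,\mathrm{TV}(\nu_i,\nu_i')$. If $\nu_i'\ge\beta\nu_i$ as measures, with $\beta>0$, then $P_\nu(E)\le\beta^{-n}P_{\nu'}(E)$.

*Proof.* Draw the policy's random seed and a stack of rewards for each arm in advance. The seed, the other stacks and the first $n$ rewards of arm $i$ determine the play up to and including the first choice of $i$ after round $n$. If there is no such choice they determine the whole play. Hence they determine $E$. The two instances differ only in the law of those $n$ independent rewards. □

**Lemma 5 (An undersampled arm).** Let $1\le m\le T/2$ be an integer. Suppose that with $P_0$-probability at least $1/4$, arm $j$ is played at most $m$ times by round $T$. Then $\bar R_T\ge T/(256\sqrt m)$.

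*Proof.* The event depends on arm $j$ only through its first $m$ rewards. Raise the mean of that arm by $\Delta=1/(16\sqrt m)$. The divergence per reward is $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. By Pinsker's inequality the probability of the event falls by at most $\sqrt{2m}\,\Delta<1/8$. The regret is therefore at least $\Delta(T-m)/8$. □

### A.3 Theorem 1: the worst case

Assume $\bar R_T=O(T/\ln T)$, since otherwise the limit superior is infinite. For $n\ge2$ put $\Delta=n^{-2}$ and $N=\lceil e^{n^3}\rceil$. Then

$$\frac{\bar R_{2N}}{\Delta\,(N-n)}=O(1/n).$$

Choose $j$ with $P_0(H_j)\le1/K$. Let $\nu$ be $\nu^0$ with the mean of arm $j$ raised by $\Delta$. Lemma 4 gives $P_\nu(H_j)\le1/K+1/n$, and Eq. 5 gives $P_\nu(E_j)=O(1/n)$.

For $i\ne j$, let $\nu'$ be $\nu$ with the mean of arm $i$ raised by $2\Delta$. Arm $i$ is best in $\nu'$, with smallest gap $\Delta$. By Lemma 4 and Eq. 5,

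$$P_\nu(E_i)\le2n\Delta+P_{\nu'}(E_i)=O(1/n).$$

Applying Lemma 3 to $\nu$ gives

$$\sum_{T=n+1}^{2N}\frac{\bar R_T}{T^2}\ge\lambda\Big(K-q-\frac{1-q}K\Big)-O(1/n),$$

which is Eq. 4.

Finally suppose $\bar R_T\le CT/\Lambda(T)$ for all large $T$. The sum is then at most $C(A(2N)-A(n))$. As $n\le\ln2N\le n^4$, Lemma 1(a) and (c) give

$$A(2N)-A(n)=1+A(\ln2N)-A(n)\to1.$$

Hence $C\ge C_{\mathrm{wc}}$. □

### A.4 Theorem 2: every instance

Fix $\nu$ with $\mu^*<1$ and put $\beta=(1-\mu^*)/2$. Obtain $\nu^{(i)}$ by replacing $\nu_i$ with $\beta\nu_i+(1-\beta)\delta_1$, where $\delta_1$ is the point mass at 1. In $\nu^{(i)}$, arm $i$ leads every other arm by at least $\beta$. Lemma 4 and Eq. 5 give, for every $i$,

$$P_\nu(E_i)\le\beta^{-n-1}\,\frac{R_N(\nu^{(i)})}{N-n}. \tag{7}$$

(a) Fix $n$ and let $N\to\infty$. Consistency sends the right side to 0, so almost surely every arm is played after every round $n$. There are therefore infinitely many switches.

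At each switch time $t$, Lemma 2 gives $D_t\ge\lambda(t-1)$, which proves the first claim. It also gives $\sum_{T\ge t}D_T/T^2\ge\lambda(t-1)/t\ge\lambda/2$. The tails of this series do not vanish, so it diverges almost surely. Taking expectations proves the second claim.

(b) Put $N=\lceil\exp\exp(n^2)\rceil$. By log-consistency, the right side of Eq. 7 is $O(\beta^{-n}e^{-an^2})$ for some $a>0$, and so tends to 0. Lemma 1 gives

$$A(2N)-A(n)=2+A(\ln\ln2N)-A(n)\to2.$$

Since $R_T(\nu)=o(T)$ and the best arm is unique, $P_\nu(I_n\ne i^*)\to0$ along a subsequence of $n$. Along that subsequence $P_\nu(H_{i^*})\to0$. If $R_T(\nu)\le CT/\Lambda(T)$ for all large $T$, Lemma 3 yields $2C\ge\lambda(K-q)$ in the limit. □

### A.5 Theorem 3: the review policy

Draw in advance a table with an independent reward sequence for each review and arm. Review $r$ uses the first $m_r$ entries of its sequences. This defines $\hat S_r$ even for skipped reviews, as a function of $U$ and the table that does not involve $b$. Write $S_r$ for the stored shortlist after review $r$ has been held or skipped.

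**Shortlists.** Let $G_r$ be the event that all $K$ averages of review $r$ are within $\varepsilon_r$ of their means. By Hoeffding's inequality,

$$P(G_r^c\mid U)\le2K\exp(-2x_r^{1/4}). \tag{8}$$

On $G_r$ we have $\{i:\Delta_i\le\varepsilon_r\}\subseteq\hat S_r\subseteq\{i:\Delta_i\le5\varepsilon_r\}$. For $r>r_0$, the choice of $r_0$ gives $5\varepsilon_r\le\varepsilon_{r-1}$. Hence on $G_{r-1}\cap G_r$,

$$i^*\in S_r=\hat S_r\subseteq\hat S_{r-1}. \tag{9}$$

The equality needs checking only when review $r$ is skipped. In that case review $r-1$ was held, by parity. So $S_r=\hat S_{r-1}$ is a singleton that contains the non-empty set $\hat S_r$.

**The incumbent is uniform.** Condition on $U$, $b$ and the table. These determine which reviews are held and every $S_r$. We claim that the incumbent is always uniform on the stored shortlist.

This holds initially and is preserved by a skip. In a held review with $|S|\ge2$, the final arm $f$ is uniform on $S$ by symmetry. If $\hat S_r\subseteq S$, step 4 keeps $f$ when it lies in $\hat S_r$ and otherwise redraws, so the result is uniform on $\hat S_r$. In every other held review step 4 redraws; when $|S|=1$ this is because $f\notin S$.

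**Tax of one review.** Here $o(1)$ denotes a bounded quantity that tends to 0 as $x_r\to\infty$, uniformly in $\nu$. All switches of review $r$ occur by round $(1+o(1))x_r$. The tour therefore costs at most $\lambda(K-1+o(1))x_r$. A closing switch enters an arm played at or after round $x_r$, so it costs at most $\lambda(1-q+o(1))x_r$.

For $r\ge r_0+2$, Eq. 8 shows that $G_{r-2}\cap G_{r-1}\cap G_r$ fails with conditional probability $o(1)$, because $x_{r-2}=B^{-1}(B(x_r)-2)\to\infty$. Its failure adds $o(1)\,x_r$ to the expected tax. Now condition on $U$ and on a table in this event. By Eq. 9, $S_{r-1}=\hat S_{r-1}$ for both values of $b$. There are two cases.

- If $|\hat S_{r-1}|\ge2$, the review is held and $f=i^*$ with probability at least $1/K$. When $f=i^*$, Eq. 9 shows that $f$ is kept, so there is no closing switch. The expected tax is at most
$$\lambda\big(K-1+(1-q)(1-1/K)+o(1)\big)x_r=(C_{\mathrm{wc}}+o(1))\,x_r.$$
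- If $|\hat S_{r-1}|=1$, the review is held for exactly one value of $b$. The expected tax is at most $(C_{\mathrm{inst}}+o(1))\,x_r$.

Since $C_{\mathrm{inst}}\le\lambda(K-1)\le C_{\mathrm{wc}}$, the expected tax given $U$ is at most $(C+o(1))x_r$ with $C=C_{\mathrm{wc}}$. On an instance with a unique best arm, only the second case occurs once $5\varepsilon_{r-1}<\Delta$. There we may take $C=C_{\mathrm{inst}}$, with $o(1)$ now depending on $\Delta$.

**Averaging over the shift.** Because $U$ is uniform, $\mathbb E\sum_rh(x_r)\le\int_1^\infty h(x)B'(x)\,dx$ for every measurable $h\ge0$. Only reviews with $x_r\le T$ contribute to $D_T$. By Lemma 1(d) and (b),

$$\mathbb ED_T\le\int_1^T(C+o(1))\,xB'(x)\,dx=(C+o(1))\frac T{\Lambda(T)}.$$

**Lost reward.** Up to round $T$, reviews occupy at most $(B(T)+1)K(\sqrt T+1)=O(\sqrt T\ln T)$ rounds.

Take a large round $t$ outside them, with $x_r\le t<x_{r+1}$. The arm played lies in $S_r$. By Eqs. 8 and 9, the expected loss of such a round given $U$ is at most

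$$5\varepsilon_r+4K\exp(-2x_{r-1}^{1/4}).$$

Lemma 1(d) gives $x_{r-1}\ge\ln^4x_r$ and $x_r\ge\ln^{24}x_{r+1}\ge\ln^{24}t$. The loss is therefore at most $5x_r^{-1/8}+4Kx_r^{-2}=O(\ln^{-3}t)$, uniformly in $U$ and $\nu$. The total is $O(T/\ln^3T)$, which is $o(T/\Lambda(T))$ by Lemma 1(b). □

### A.6 Proposition 1: a known horizon

**Upper bound.** Put $\epsilon=\max\{(K\ell/T)^{1/2},(\lambda K^2\ell/T)^{1/3}\}$, so that

$$\epsilon T=\max\{K\ell/\epsilon,\ \lambda K^2\ell/\epsilon^2\}. \tag{10}$$

If $\epsilon>1/2$, never switching has regret at most $T\le2\epsilon T$, which meets both bounds.

Otherwise run phases $j=1,\dots,J$, where $J=\lfloor\log_2(1/\epsilon)\rfloor$. Phase $j$ plays each surviving arm for $\lceil4^j\ell\rceil$ consecutive rounds. It then removes the arms whose phase average trails the leader's by more than $2^{1-j}$. After phase $J$, or once one arm remains, hold a survivor.

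By Hoeffding's inequality, every average in every phase $j$ is within $2^{-j}$ of its mean, except with total probability $2KJe^{-2\ell}\le T^{-2}$. The exception contributes at most $1+\lambda$ to the regret. Outside it, $i^*$ survives and every survivor of phase $j$ has gap at most $2^{2-j}$.

Phase $j$ thus loses $O(K\ell2^j)$ in reward. It ends by round $O(K\ell4^j)$ and has at most $K+1$ switches, counting the commitment, so its tax is $O(\lambda K^2\ell4^j)$. The final hold loses $O(\epsilon T)$. By Eq. 10 the total is $O(\epsilon T)$.

Suppose the best arm is unique. If $2^{2-J}<\Delta$, only $i^*$ survives some phase with $2^j=O(1/\Delta)$, which gives the instance bound. Otherwise $\epsilon\ge\Delta/8$, and Eq. 10 gives it.

**Lower bound.** The term $\sqrt{KT}$ is the cited bound of Auer et al. (2002). Put $m=\lceil(T/(\lambda K^2))^{2/3}\rceil$. It remains to show $\bar R_T=\Omega(T/\sqrt m)$. The cited bound covers $m>T/2$, so let $m\le T/2$.

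Let $h$ be the number of arms played more than $m$ times. When these arms are ordered by last use, the $j$-th has $L_T\ge jm$. Lemma 2 then gives $D_T\ge\lambda m\binom h2$.

If $\mathbb E_0h\ge3K/4$, convexity gives $R_T(\nu^0)\ge3\lambda mK^2/32\ge3T/(32\sqrt m)$. Otherwise some arm meets the hypothesis of Lemma 5. □

### A.7 Theorem 4: a range of horizons

Let $\rho$ be the minimum in the statement. The exploration length in the statement is $m=\lceil T_1^{2/3}/\rho^2\rceil$. Put $M=\max\{m,T_0\}$. Then $m\le T_1/2$, and checking the cases $T_1\le T_0^{5/2}$ and $T_1>T_0^{5/2}$ gives

$$\rho\le m/M^{2/3}\le2\rho,\qquad \rho/2\le T_1^{1/3}/\sqrt m\le\rho. \tag{11}$$

**Upper bound.** The stated policy makes at most $K$ switches, all by round $Km+1$. The arm it holds has expected gap $O(1/\sqrt m)$. So $\bar R_T=O(\min\{T,m\}+T/\sqrt m)$. For $T\in[T_0,T_1]$, dividing the two terms by $T^{2/3}$ gives at most $m/M^{2/3}$ and $T_1^{1/3}/\sqrt m$. Both are $O(\rho)$ by Eq. 11.

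**Lower bound.** Suppose $\bar R_T\le\gamma\rho T^{2/3}$ on $[T_0,T_1]$, with $\gamma\le\lambda/22$. We work under $P_0$ and combine Lemma 2 with Markov's inequality.

A switch in $(m,M]$ forces $D_M\ge\lambda m$. Its probability is at most $\gamma\rho M^{2/3}/(\lambda m)\le\gamma/\lambda$.

For $j\ge0$, a switch in $(2^jM,\ \min\{2^{j+1}M,T_1\}]$ has probability at most

$$\frac{\gamma\rho\,(2^{j+1}M)^{2/3}}{\lambda\,2^jM}\le\frac{2\gamma}{\lambda}\,2^{-j/3},$$

because $\rho\le M^{1/3}$.

These probabilities sum to at most $11\gamma/\lambda\le1/2$. With probability at least $1/2$, a single arm is therefore held throughout $(m,T_1]$. So one of arms 1 and 2 is unplayed in that interval with probability at least $1/4$. Lemma 5 and Eq. 11 give $\bar R_{T_1}\ge\rho T_1^{2/3}/512$. Thus every policy has ratio at least $\min\{\lambda/22,\,1/512\}\,\rho$. □

### A.8 Proposition 2: full feedback

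**Lower bound.** Suppose $\bar R_T\le CT/\Lambda(T)$ for large $T$, and take $\Delta$ and $N$ as in A.3. Choose $j$ with $P_0(I_n=j)\le1/K$, and raise the mean of arm $j$ by $\Delta$. The choice $I_n$ depends on fewer than $n$ rewards of that arm, so on the new instance $P(I_n=j)\le1/K+1/n$. Eq. 5 gives $P(E_j)=O(1/n)$.

Consider the quantity $W$ from the proof of Lemma 3. If $I_n\ne j$ and $E_j$ fails, the first switch into $j$ and the bound $D_n\ge\lambda L_n(j)$ together give $W\ge\lambda$. Hence $\mathbb EW\ge\lambda(1-1/K)-o(1)$. As in Lemma 3 and A.3, $\mathbb EW\le C+o(1)$.

**Upper bound.** Draw a uniformly random ranking of the arms once. At each round $\lceil x_r\rceil$, observe $m_r$ rounds without switching, form $\hat S_r$, and move to its highest-ranked member.

If $i^*$ is ranked first, no switch occurs on $G_{r-1}\cap G_r$. The expected tax of review $r$ is therefore at most $\lambda(1-1/K+o(1))x_r$. The last two steps of A.5 apply unchanged. □

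### A.9 Proposition 3: other growth rates

(a) Eq. 7 does not depend on the form of the tax. So a consistent policy switches infinitely often, almost surely, on any instance with $\mu^*<1$. At each switch time $t$, Lemma 2 gives

$$\sum_{T\ge t}\frac{D_T}{T^{1+\alpha}}\ge\frac{\lambda(t-1)^\alpha}{\alpha t^\alpha}\ge\frac{\lambda}{\alpha2^\alpha}.$$

Hence $\sum_TR_T/T^{1+\alpha}=\infty$. For $\alpha>1$ this contradicts $R_T=o(T)$.

(b) For the lower bound put $N=\lceil e^{n^2}\rceil$. The right side of Eq. 7 is $O(\beta^{-n}e^{-an^2})\to0$, and $A(2N)-A(n)\to1$. As in A.4, $P(H_{i^*})\to0$ along a subsequence. If $R_T(\nu)\le CT^\alpha/\Lambda(T)$ for large $T$, Lemma 3 gives $\alpha C\ge\lambda(K-q)$.

For the upper bound, use the dates $x_r$ of §5, hold every review, take $m_r=\lceil x_r^{\alpha/2}\rceil$, and make the empirical best the incumbent. Review $r$ costs at most $\lambda(K-q+o(1))x_r^\alpha$ in tax. Averaging over $U$ and using Lemma 1(b) gives

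$$\mathbb ED_T\le\Big(\frac{\lambda(K-q)}{\alpha}+o(1)\Big)\frac{T^\alpha}{\Lambda(T)}.$$

Reviews occupy $O(T^{\alpha/2}\ln T)$ rounds. If all gaps are zero, no reward is lost. Otherwise let $\Delta_+$ be the smallest positive gap. By Hoeffding's inequality, review $r$ selects a suboptimal arm with probability at most $Ke^{-m_r\Delta_+^2/2}$.

For large $t\in[x_r,x_{r+1})$, Lemma 1(d) gives $m_r\ge\ln^2t$. These probabilities are therefore summable over $t$, and the reward lost outside reviews is $O(1)$. The policy has regret $O(T^\alpha)$ on every instance and attains the stated constant on regular ones. □
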